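# Time-varying STARMA models with unrestricted spatial covariance: fixed and moving weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-varying STARMA model pools $n$ stations over $T$ periods to estimate a fixed number of wavelet coefficients. We study the accuracy attainable uniformly over the spatial covariance of Gaussian innovations, when only a polynomial bound on its condition number is assumed. The model is uniformly stable and invertible, and $n\asymp T^L$. Put $e(L)=(L+1)/2$ for $1\le L\le2$ and $e(L)=\frac32+\frac14\log_2(L-1)$ for $L\ge2$. Up to logarithms, no estimator improves on $T^{-e(L)}$, at any parameter value and for any bounded weight matrices, even time-varying ones. With fixed weights and analytic wavelets, none improves on $T^{-1-o(1)}$. Conversely, if the spatial order is one and the stations are matched at random in each period, the first-lag spillover can be estimated at rate $T^{-e(L)}$, up to logarithms, for $1\le L\le2$ and for $L=3,5,9,17,\dots$ For other $L$ the two exponents differ by less than $1/4$. The estimator is shown to exist but is not a practical algorithm.

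## 1. Introduction

Space-time autoregressive moving average (STARMA) models go back to Cliff and Ord (1975) and Pfeifer and Deutsch (1980). A few coefficients are shared by all stations, and geography enters through known weight matrices. Chen, Morettin and Chiann (2023) let the coefficients vary in time and expand them in wavelets, following the treatment of autoregressions by Dahlhaus, Neumann and von Sachs (1999).

The attraction of such models is that every station should add information. Chen et al. state the rate $(nT)^{-1/2}$ in the autoregressive case, and Zhu et al. (2017) obtain it for network autoregressions with uncorrelated innovations. But environmental shocks are spatially correlated, and the Kalman filter of Chen et al. leaves the innovation covariance $\Sigma$ free. Their open problems include more general innovation covariances, time-varying weights, and asymptotics with moving average terms. This paper takes up the three together and asks how much further stations can contribute when $\Sigma$ is unknown.

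Correlated innovations were considered by Pfeifer and Deutsch (1981). Generalized least squares with a free $\Sigma$ breaks down when $n>T$ (Parks (1967), Beck and Katz (1995)). The usual remedy is to impose structure, such as a few common factors (Pesaran (2006), Bai (2023)). Likelihood theory with time-varying weights and independent errors is given by Lee and Yu (2012). The closest work on unrestricted covariances that I know is Efron (2009) and Hoff (2016). Hoff shows that, in a separable matrix normal model with $n\ge T$, tests invariant under all linear recombinations of the stations are trivial. Spatial lags destroy both separability and this invariance, and the results below concern all procedures.

The answer depends on whether the weights move. The table gives exponents $x$ in rates $T^{-x}$, for $n\asymp T^L$, under the assumptions of Sections 3 and 4.

| $L$ | 1 | 2 | 3 | 5 | 9 |
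|---|---|---|---|---|---|
| Nominal rate $(nT)^{-1/2}$ | 1 | 3/2 | 2 | 3 | 5 |
| Best over all sequences of weights | 1 | 3/2 | 7/4 | 2 | 9/4 |
| Fixed weights, analytic wavelets | $\le1$ | $\le1$ | $\le1$ | $\le1$ | $\le1$ |

Thus fixed weights cannot give the nominal rate beyond $n\approx T$. Moving weights can give it, up to logarithms, as far as $n\approx T^2$, and no weights can give it beyond. After that, doubling $L-1$ is worth exactly $1/4$ in the exponent at the dyadic values of $L-1$.

Both proofs work with products of noncommuting weight matrices. The lower bound hides a change of parameter inside a random $\Sigma$, one degree at a time. This borrows the elimination scheme of normal form theory (Siegel (1942)) and the idea of quasi-invariant measures on groups of maps (Malliavin and Malliavin (1990)). The upper bound shows that nothing hides a larger change. It studies almost invariant vectors of elementary matrices, in the manner of Shalom (1999) and Kassabov (2007), through the uncertainty principle of Donoho and Stark (1989).

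Section 2 collects tools. Section 3 gives the model and the lower bound for arbitrary weights. Section 4 compares fixed and moving weights, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2. Background

### 2.1 Gaussian and matrix inequalities

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $s_k(\cdot)$ for the $k$th largest singular value. The total variation distance is TV. The Hellinger distance is the $L^2$ distance between square roots of densities.

Let the law of $\epsilon$ be a mixture of laws $N(0,\Sigma\otimes I_T)$ with $\operatorname{cond}\Sigma\le\kappa$. For any matrix $R$, both distances satisfy
$$\operatorname{dist}\big(\epsilon,(I+R)\epsilon\big)\le C\sqrt\kappa\,\|R\|_F.\tag{1}$$
For one Gaussian law this follows by whitening and computing the Kullback–Leibler divergence. It passes to mixtures by convexity.

Three published inequalities will be used.

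- **(F1)** The singular values of a $T\times r$ standard Gaussian matrix, $r\ge T$, lie within $\sqrt T+x$ of $\sqrt r$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek (2001)).
- **(F2)** A centred jointly Gaussian $m\times m$ matrix satisfies $E\|X\|\le(2v\log 2m)^{1/2}$, where $v=\max(\|EXX'\|,\|EX'X\|)$ (Tropp (2015), Theorem 4.1.1).
- **(F3)** The average of $d$ independent centred symmetric $m\times m$ matrices of norm at most 2 has norm above $x$ with probability at most $2me^{-dx^2/32}$ (Tropp (2012), Theorem 1.3).

### 2.2 An uncertainty principle

On $L^2(\mathbb R^m)$, let $x$ be the position variable and $\zeta$ the Fourier variable.

**Lemma 1.** *Let $U,V$ be $m\times k$ matrices with $s_k(U'V)\ge s>0$. Let $\mathcal A,\mathcal B\subset\mathbb R^k$ be unions of at most $e^k$ balls, of radii $R$ and $\tilde R$ respectively. There is an absolute constant $C_*$ such that $ks\ge C_*R\tilde R$ implies*
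$$\|1_{\mathcal A}(U'x)\,1_{\mathcal B}(V'\zeta)\|\le1/2 .$$

**Proof.** Write $x=Vy+x^\perp$ with $U'x^\perp=0$. Then $U'x=U'Vy$, and $V'\zeta$ is the variable dual to $y$. The operator acts on $y$ alone, where its squared Hilbert–Schmidt norm is
$$\frac{|\mathcal A||\mathcal B|}{(2\pi)^k|\det U'V|}\le\Big(\frac{CR\tilde R}{ks}\Big)^k.\qquad\square$$

## 3. Time-varying STARMA model with unrestricted covariance

### 3.1 The model

For $t=1,\dots,T$, let
$$Z_t=\sum_{s=1}^p\sum_{l=0}^{\lambda_s}\phi_{sl}(t/T)W_t^{(l)}Z_{t-s}-\sum_{s=1}^q\sum_{l=0}^{m_s}\theta_{sl}(t/T)W_t^{(l)}\epsilon_{t-s}+\epsilon_t.\tag{2}$$
The orders are fixed, the $n\times n$ weights are known, and $W_t^{(0)}=I$. The $\epsilon_t$ are independent $N(0,\Sigma)$, and $Z_t=\epsilon_t=0$ for $t\le0$.

With $\beta$ the vector of wavelet coefficients, (2) reads $\Phi_\beta Z=\Theta_\beta\epsilon$ on $\mathbb R^n\otimes\mathbb R^T$. Put $F_\beta=\Phi_\beta^{-1}\Theta_\beta$. The assumptions are these.

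- **A.1** Each coefficient curve is a linear combination of fixed, continuous, linearly independent functions $\psi_1,\dots,\psi_K$ on $[0,1]$. The vector $\beta$ lies in a fixed compact set $\mathfrak B$ with nonempty interior.
- **A.2** The norms $\|W_t^{(l)}\|$, $\|\Phi_\beta^{-1}\|$ and $\|\Theta_\beta^{-1}\|$ are bounded uniformly in $n,T,t$ and $\beta\in\mathfrak B$.
- **A.3** $\Sigma$ is an unknown member of $\mathcal S=\{\Sigma\succ0:\operatorname{cond}\Sigma\le(nT)^\alpha\}$, where $\alpha\ge3$ is fixed.

Assumption A.2 expresses stability and invertibility. It holds if the weights have norm at most one and both $\sum\|\phi_{sl}\|_\infty$ and $\sum\|\theta_{sl}\|_\infty$ stay below one. Constants $c,C$ may depend on the quantities fixed in A.1–A.3, and on $L$.

For two parameter values, put
$$\Delta=F_\beta^{-1}F_{\tilde\beta}-I=\Theta_\beta^{-1}\big[(\Phi_\beta-\Phi_{\tilde\beta})F_{\tilde\beta}+\Theta_{\tilde\beta}-\Theta_\beta\big].$$
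Its $n\times n$ blocks vanish for $t\le s$, and
$$\|\Delta_{ts}\|\le C|\tilde\beta-\beta|\,e^{-c(t-s)}.\tag{3}$$
Indeed, conjugation by $\operatorname{diag}(e^{ct})$ changes the banded matrices $\Phi,\Theta$ by $O(c)$. For small $c$ their inverses therefore remain bounded.

### 3.2 Limits of estimation

Call $\delta$ *unresolvable* if, for all $\beta,\tilde\beta\in\mathfrak B$ with $|\tilde\beta-\beta|\le\delta$, some prior on $\mathcal S$ makes the two resulting laws of $Z$ at most $1/4$ apart in total variation.

In that case every estimator $\hat g$ of every function $g(\beta)$ satisfies
$$\max_{\beta^*\in\{\beta,\tilde\beta\}}\ \sup_{\Sigma\in\mathcal S}P_{\beta^*,\Sigma}\Big(|\hat g-g(\beta^*)|\ge\tfrac12|g(\tilde\beta)-g(\beta)|\Big)\ge\tfrac38 .$$
This is a bound at every parameter value and in every direction. Define
$$e(L)=\begin{cases}(L+1)/2,&1\le L\le2,\\[2pt] \frac32+\frac14\log_2(L-1),&L\ge2.\end{cases}$$

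**Proposition 1.** *Assume A.1–A.3, with otherwise arbitrary weights.*

*(i) If $n\asymp T^L$ with $L\ge1$ fixed, then $T^{-e(L)}(\log T)^{-C}$ is unresolvable for large $T$.*

*(ii) If $T\ge2$ is fixed, then $c_T(\log n)^{-2-\frac12\log_2T}$ is unresolvable for large $n$.*

The proof is in Section A.1.

## 4. Comparison of fixed and moving weights

### 4.1 Fixed weights

**Proposition 2.** *Assume A.1–A.3. Suppose that the weights do not depend on $t$ and that the $\psi_k$ are analytic near $[0,1]$. Then, for large $nT$,*
$$T^{-1}\exp\{-C(\log\log nT)^2\}$$
*is unresolvable.*

The proof is in Section A.2. The result covers the Mexican hat, Morlet, Shannon and Meyer wavelets, as well as constant coefficients. The weight matrices need not be symmetric or commute.

### 4.2 Moving weights

Let $n$ be even, $p\ge1$, and all spatial orders equal to one. Let $W_t^{(1)}=W_t$ be the matrix of a uniformly random perfect matching, drawn independently for each $t$. These matrices are symmetric, with zero diagonal and unit row sums.

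The *first-lag spillover* is the curve $\phi_{11}-\theta_{11}$, or $\phi_{11}$ if $q=0$. It multiplies $W_t$ in the response of $Z_t$ to $\epsilon_{t-1}$. Let $\gamma(\beta)\in\mathbb R^K$ be its coefficient vector. Put $e_-(L)=e(L)$ for $L\le2$, and
$$e_-(L)=\tfrac32+\tfrac14\lfloor\log_2(L-1)\rfloor\quad\text{for }L\ge2 .$$

**Proposition 3.** *In this model, assume A.1–A.3, with A.2 holding for all realizations of the matchings. Let $n\asymp T^L$ with $L\ge1$ fixed. With probability tending to one, the matchings admit an estimator $\hat\gamma$ such that*
$$\sup_{\beta\in\mathfrak B}\ \sup_{\Sigma\in\mathcal S}P_{\beta,\Sigma}\Big(|\hat\gamma-\gamma(\beta)|>T^{-e_-(L)}(\log T)^C\Big)\le C/T .$$

The proof is in Section A.3. The probability $P_{\beta,\Sigma}$ is conditional on the matchings, so $\Sigma$ may be chosen after they are drawn. All other coefficients are unknown too.

By Propositions 1 and 3, the minimax rate for $\gamma$ is $T^{-e(L)}$, up to logarithms, when $L\in[1,2]$ or $L-1$ is a power of two. For these $L$, no other sequence of weights satisfying A.2 improves on random matchings by more than a logarithmic factor.

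## 5. Further comments

The least favourable covariances are factor models with $O(T)$ factors and a small isotropic noise. Their loadings are adapted to the weights. The lower bounds therefore do not contradict root-$nT$ results under structural assumptions on $\Sigma$. They show that such assumptions cannot simply be dropped.

The following questions are not settled here:

1. the exact exponent for the remaining values of $L$;
2. an efficient algorithm attaining Proposition 3, whose tests come from a minimax theorem;
3. attainability of the rate in Proposition 2;
4. whether any weights allow uniform consistency with $T$ fixed;
5. matching rates when the number of wavelets grows.

## A. Appendix

### A.1 Proof of Proposition 1

**Lemma 2.** *There are absolute constants $c,C>0$ with the following property. Let $n,T,d\ge2$ be integers, and let $m\ge1$ be real with $d^m\ge n/T$. Let $\Delta=\Delta_0+\Delta_1$, where $\Delta_0=\sum_{a=1}^dA_a\otimes B_a$ and $\|A_a\|\le1$. Put*
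$$b=\max\Big\{\big(\textstyle\sum_a\|B_a\|_F^2\big)^{1/2},\ n^{-1/2}\|\Delta_0\|_F\Big\}.$$
*Suppose that $\|\Delta_1\|_F\le c$ and*
$$b\,\sqrt T\;d^{\frac12+\frac14\log_2m}\,m^{3/2}\sqrt{\log nT}\le c.\tag{4}$$
*Then there is a prior on $\{\Sigma\succ0:\operatorname{cond}\Sigma\le Cn^2T\}$ under which $\operatorname{TV}(\epsilon,(I+\Delta)\epsilon)\le1/4$.*

**Proof.** *Step 1: factor representation.* Let $G$ be $T\times r$ with independent $N(0,1/r)$ entries, where $r=r_0T$. By (F1), for a large absolute $r_0$ its singular values lie in $[1/2,2]$ with probability at least $0.99$. Call such a $G$ good.

Let $z$ be standard normal in $\mathbb R^n\otimes\mathbb R^r$, and let $M$ be a random $nr\times nr$ matrix, with $G,z,M$ independent. Put
$$\epsilon^0=(I\otimes G)Mz.$$
Read $V=Mz$ as an $n\times r$ matrix. Given $V$, the vectors $\epsilon_t^0$ are independent $N(0,VV'/r)$, so this defines a prior on $\Sigma$.

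With $G^+=G'(GG')^{-1}$ and $\Delta^G=(I\otimes G^+)\Delta(I\otimes G)$,
$$(I+\Delta)\epsilon^0=(I\otimes G)(I+\Delta^G)Mz.$$
We construct $M$ so that $(I+\Delta^G)Mz$ is close in law to $Mz$ for every good $G$.

*Step 2: a weighted algebra.* Consider formal series $Y=\sum_ww\otimes Y_w$ over words $w$ in $d$ letters, with $r\times r$ coefficients. Let $\operatorname{ev}Y$ result from substituting $A_a$ for the letter $a$. For $Y$ homogeneous of degree $N$, define
$$|Y|=\max\Big\{\big(\textstyle\sum_w\|Y_w\|_F^2\big)^{1/2},\ n^{-1/2}\|\operatorname{ev}Y\|_F\Big\},$$
$$[Y]=\max\Big\{\big(\textstyle\sum_w\|Y_w\|^2\big)^{1/2},\ \|\operatorname{ev}Y\|\Big\}.$$
A word factors uniquely into words of given lengths. Hence $|Y\tilde Y|$ and $|\tilde YY|$ are at most $[Y]\,|\tilde Y|$ for homogeneous $Y,\tilde Y$. By Cauchy–Schwarz, $[Y]\le d^{N/2}|Y|$.

Put $f(x)=\frac x2+\frac x4\log_2(m/x)$. Define $\omega_N=d^{f(N)}$ for $1\le N\le m$, and $\omega_N=d^{m/2}$ for $N>m$. Then $\omega_N\ge d^{N/2}$ for $N\le m$, and
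$$\omega_{i+j}\le\omega_i\,\omega_j\,d^{-j/2}\qquad(1\le j\le\min(i,m)).\tag{5}$$
To check (5), let $H$ be the binary entropy, which satisfies $H(x)\ge2x$ on $[0,\frac12]$. Then
$$f(i)+f(j)-f(i+j)=\tfrac{i+j}4H\big(\tfrac j{i+j}\big)\ge j/2 .$$
This settles the case $i+j\le m$. If $i\le m<i+j$, use also $f\ge m/2$ on $[m,2m]$, which holds because $f$ is concave and $f(m)=f(2m)=m/2$. If $i>m$, use $\omega_j\ge d^{j/2}$.

For a series with homogeneous parts $E_N$, $N\ge1$, put $\|E\|_\omega=\sum_N\omega_N|E_N|$. If this is finite, $\operatorname{ev}E$ converges absolutely. If $Y$ is homogeneous of degree $N\le m$ and $E$ has no terms of degree below $N$, then (5) gives
$$\|EY\|_\omega,\ \|YE\|_\omega\le\omega_Nd^{-N/2}[Y]\,\|E\|_\omega.\tag{6}$$

*Step 3: elimination.* For $1\le N\le m$, let $X_N$ be homogeneous of degree $N$. All its coefficient entries are independent $N(0,\sigma_N^2/r)$, independently over $N$, where
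$$\sigma_N=c_1\big/\big(\omega_N\,m\sqrt{\log nT}\big).$$
Define $M=\operatorname{ev}\{(1+X_1)(1+X_2)\cdots(1+X_{\lfloor m\rfloor})\}$.

Put $y_N=\omega_Nd^{-N/2}[X_N]$. By (F1) and (F2), $Ey_N\le Cc_1/m$. Fix $c_1$ so that the event $\mathcal E=\{\sum y_N\le1/8\}$ has probability at least $0.99$.

Fix a good $G$. Let $E^1$ be the series of degree one with coefficients $G^+B_aG$. Then $\operatorname{ev}E^1=\Delta_0^G$ and $u:=\|E^1\|_\omega\le4\omega_1b$. By (4) we may assume $u\le1/(16m)$.

Recursively, let $S_N$ be the part of $E^N$ of degree $N$, and put
$$E^{N+1}=(1+X_N+S_N)^{-1}(E^N-S_N+E^NX_N).$$
Then $E^{N+1}$ has no terms of degree $N$ or less, and
$$(1+E^N)(1+X_N)=(1+X_N+S_N)(1+E^{N+1}).\tag{7}$$
By (6),
$$\|E^{N+1}\|_\omega\le\frac{1+y_N}{1-y_N-\|E^N\|_\omega}\,\|E^N\|_\omega .$$
Induction gives $\|E^N\|_\omega\le2u$ as long as $\sum_{j<N}y_j\le1/8$, because $e^{1/8}/(1-\frac14)<2$. Once this condition fails, set $S_N=0$.

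*Step 4: comparison of laws.* The shift $S_N$ depends only on $X_1,\dots,X_{N-1}$. By the chain rule, the Kullback–Leibler divergence of $(X_N+S_N)_N$ from $(X_N)_N$ is at most
$$\sum_N\frac{r\,E|S_N|^2}{2\sigma_N^2}\le C\,T\,m^3u^2\log nT .$$
By (4) this is as small as we wish. Hence $\tilde M=\operatorname{ev}\prod_N(1+X_N+S_N)$ is close to $M$ in total variation.

On $\mathcal E$ we have $\|\operatorname{ev}X_N\|\le y_N$ and $\|\operatorname{ev}S_N\|\le2u$. So $M$ and $\tilde M$ are within $1/3$ of the identity. Iterating (7) gives $(I+\Delta^G)M=\tilde M(I+R)$, where
$$R=\operatorname{ev}E^{\lfloor m\rfloor+1}+\tilde M^{-1}\Delta_1^GM,$$
$$\|R\|_F\le2u\sqrt n\,d^{-m/2}+C\|\Delta_1\|_F\le2u\sqrt T+C\|\Delta_1\|_F .$$
This is small too. Apply (1) to $z$, conditionally on the $X_N$. For small enough $c$ we obtain $\operatorname{TV}(\epsilon^0,(I+\Delta)\epsilon^0)\le0.05$.

*Step 5: conditioning.* Add independent $N(0,\varsigma^2I)$ noise to $\epsilon^0$, so that $\Sigma=VV'/r+\varsigma^2I$. Given a good $G$ and $M$ on $\mathcal E$, the vector $\epsilon^0$ is Gaussian with covariance at least $I/9$. Taking $\varsigma^2$ to be a small multiple of $(nT)^{-1/2}$ therefore changes its law by at most $0.03$.

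With probability at least $0.97$ we have $\|V\|_F^2\le Cnr$, and then $\operatorname{cond}\Sigma\le Cn^2T$. Condition the prior on this event. The final distance is at most $0.05+2(0.03)+2(0.03)<1/4$. $\square$

We now prove the proposition. Let $|\tilde\beta-\beta|\le\delta$. After applying $F_\beta^{-1}$, the two laws to be compared are those of $\epsilon$ and $(I+\Delta)\epsilon$. The prior of Lemma 2 is supported in $\mathcal S$ when $nT$ is large.

For $L\le2$, take $\Sigma=I$ and use (1) with $\|\Delta\|_F\le C\delta\sqrt{nT}$.

For $L>2$, let $\Delta_0$ keep the blocks with $t-s\le j_0=\lceil C\log nT\rceil$. By (3), $\|\Delta_1\|_F$ is small. Take the letters $\Delta_{ts}/\|\Delta_{ts}\|$, with coefficients $\|\Delta_{ts}\|e_te_s'$, and pad with zeros so that $d=Tj_0$. Then $b\le C\delta\sqrt T$. With $m=L-1$ we have $d^m\ge n/T$, and (4) holds for $\delta=T^{-e(L)}(\log T)^{-C}$. This proves (i).

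For (ii), keep all the blocks and take $d=T^2$ and $m=\log n$. Then $d^{\frac14\log_2m}=(\log n)^{\frac12\log_2T}$, and (4) gives the claim. $\square$

### A.2 Proof of Proposition 2

By analyticity, each $\psi_k$ is uniformly within $(nT)^{-2}$ of a polynomial of degree $O(\log nT)$. Let $\bar\Delta$ be defined like $\Delta$, with these polynomials in place of the $\psi_k$. By A.2 it satisfies (3), and $\|\bar\Delta-\Delta\|\le C(nT)^{-2}$. Let $\Delta_0$ keep the blocks of $\bar\Delta$ with lag at most $j_0=\lceil C\log nT\rceil$. Then $\|\Delta-\Delta_0\|_F$ is small.

The block $\bar\Delta_{t,t-j}$ is a sum of products of at most $j$ coefficient matrices, evaluated at times between $t-j$ and $t$. The weights are fixed, so it is a matrix polynomial in $t$ of degree $O(j\log nT)$. All blocks of $\Delta_0$ therefore lie in a space of dimension at most $d=\lceil C(\log nT)^3\rceil$.

Take for the $A_a$ an Auerbach basis of this space under the operator norm, so that the basis vectors and coordinate functionals have norm one. Then $b\le C\delta\sqrt{dT}$. Lemma 2 with $m=\log nT$ gives the result. $\square$

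### A.3 Proof of Proposition 3

Matchings preserve $\mathbf 1^\perp$. After centring each $Z_t$, model (2) holds on this space, with condition number at most $\kappa=(nT)^\alpha$. We work there. Put
$$\ell=\lceil(\log T)^2\rceil,\qquad d=\lfloor T/\ell^5\rfloor,\qquad\nu=2d .$$
Let $J=0$ if $L\le2$, and $J=\lfloor\log_2(L-1)\rfloor$ otherwise. Put $N=2^J$, $D=d^N$ and $n_*=\min(n-1,Dd)$.

Divide time into blocks, each made of $d$ windows of length $2\ell+1$. In a given block, let $t_1,\dots,t_d$ be the centres of the windows, and put $W_{[a]}=W_{t_a+1}$. A word is now a product of these $d$ matrices, indexed by its sequence of letters.

**Expansion.** This argument is of the type used by Alon and Roichman (1994). On $n\times n$ matrices, let $\Lambda(X)=d^{-1}\sum_aW_{[a]}XW_{[a]}'$. Let $\Pi_0$ be the orthogonal projection onto the span of $I$ and $\mathbf{11}'$. Then $\Lambda\Pi_0=\Pi_0\Lambda=\Pi_0$.

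A uniform matching sends a pair $(i,j)$, $i\ne j$, to $(j,i)$ with probability $1/(n-1)$, and otherwise to a uniform pair disjoint from it. It sends $(i,i)$ to a uniform $(j,j)$ with $j\ne i$. So $E\Lambda-\Pi_0$ is symmetric with absolute row sums $O(1/n)$. By (F3), with probability tending to one,
$$\|\Lambda-\Pi_0\|^2\le C(\log T)/d$$
in every block. Fix such matchings.

Let $U$ have $d$ orthonormal columns in $\mathbf 1^\perp$, and put
$$\Gamma=\sum_{|w|=N}wUU'w'=D\,\Lambda^N(UU').$$
This matrix has trace $Dd$ and rank at most $n_*$, and
$$\|\Gamma\|_F^2\le\frac{(Dd)^2}{n-1}+Dd\,(C\log T)^N .$$
The eigenvalues of at least $Dd/(2n_*)$ carry at least half the trace. By Cauchy–Schwarz,
$$\Gamma\text{ has at least }c\,n_*(\log T)^{-N}\text{ eigenvalues}\ge Dd/(2n_*).\tag{8}$$

**Reflections.** Fix $\beta,\tilde\beta$, and put $\mathcal T=I+\Delta$. Let $\varrho_t$ change the sign of the vector at time $t$. With respect to the times before, at and after $t$,
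$$\mathcal T\varrho_t\mathcal T^{-1}=\begin{pmatrix}I&0&0\\-2\mathbf r&-I&0\\-2\mathbf{cr}&-2\mathbf c&I\end{pmatrix},\qquad\mathbf c=(\Delta_{st})_{s>t},\quad\mathbf r=((\mathcal T^{-1})_{ts})_{s<t}.\tag{9}$$
For $t=t_a$, delete the entries of $\mathbf c$ and $\mathbf r$ outside the window. Let $g$ be the product of the resulting $d$ matrices. It is an involution acting only on the block. Also,
$$\Delta_{t_a+1,t_a}=\rho_aI+h_aW_{[a]},$$
where $|\rho_a|\le C$ and $h_a$ is the difference between the two spillover curves at $(t_a+1)/T$.

**Lemma 3.** *There are constants $\eta_0,C_1>0$ such that the following holds for large $T$. Suppose that $|h_a|\ge h:=T^{-e_-(L)}(\log T)^{C_1}$ for all $a$. Let $P$ be any finite mixture of laws $N(0,\Sigma\otimes I)$ on the block, with $\operatorname{cond}\Sigma\le\kappa$. Then the Hellinger distance between $P$ and its image under $g$ is at least $\eta_0$.*

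**Proof.** Let $f$ be the square root of the density of $P$. Linear maps of determinant $\pm1$ act unitarily on $L^2$. Orthogonal transformations of the time index fix $f$. Suppose that $g$ moves $f$ by $\eta<\eta_0$.

Take three disjoint lists of $\nu$ times in the block, and let $x_1,x_2,x_3$ be the corresponding data matrices, each with $\nu$ columns. Let $\xi$ be the Fourier variable dual to $x_1$, and put
$$\Xi(w)=\xi'wx_2 .$$
After the Fourier transform in $x_1$, the map $x_1\mapsto x_1+wx_2H'$ acts as multiplication by $\exp(-i\langle H,\Xi(w)\rangle)$.

For a set $\mathcal K$ of arrays indexed by words of a given length, let $\Pi_{12}(\mathcal K)$ be multiplication by the indicator of $(\Xi(w))_w\in\mathcal K$. Define $\Pi_{23}$ and $\Pi_{13}$ likewise. Say that these words are *confined to $\mathcal K$* if
$$\|f-\Pi_{12}(\mathcal K)f\|\le C\eta+o(1).$$
Since $f$ is invariant under permutations of time, the same then holds for $\Pi_{23}$ and $\Pi_{13}$.

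*Step 1: a crude bound.* Apply (1) to $x_1\mapsto x_1+swx_2e_je_i'$ and let $s\to0$. By Fatou's lemma, $\|\Xi(w)_{ij}f\|^2\le C\kappa n$. By Markov's inequality, outside a set of squared mass $o(1)$, all entries for all words of length at most $N$ are bounded by $T^C$. This includes the empty word.

*Step 2: words of length one.* Let $\varrho$ change the signs at all times $t_a+1$. Let $\varrho_-$ change the signs at all times that precede the centre of their window. Write $\mathbf c_1$ for $\mathbf c$ with all but its first entry set to zero.

By (9), in each window $y=g\varrho g\varrho$ is the identity except for its last block row, which is $(4\mathbf c_1\mathbf r,\,4\mathbf c_1,\,I)$. Therefore
$$y\varrho_-y\varrho_-=I+8\sum_a\Delta_{t_a+1,t_a}\otimes e_{t_a+1}e_{t_a}' .$$
This map moves $f$ by at most $4\eta$. By orthogonal invariance, the same is true with any orthonormal system in place of $(e_{t_a+1},e_{t_a})_a$.

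Let $(u_a)$, $(v_a)$ and $(\bar u_a)$ be orthonormal systems supported on the first, second and third lists. Use the two systems $(\bar u_a\cos\vartheta\pm u_a\sin\vartheta,\ v_a)_a$ and take the quotient of the two maps. It follows that, for all $|s|\le1$,
$$I+s\sum_a\Delta_{t_a+1,t_a}\otimes u_av_a'$$
moves $f$ by at most $8\eta$. This map acts as multiplication by $e^{-isX}$, where
$$X=\sum_au_a'M_av_a,\qquad M_a=\rho_a\Xi(I)+h_a\Xi(W_{[a]}).$$

Choose $(u_a)$ and $(v_a)$ independently and uniformly. Then $EX^2=\nu^{-2}\sum_a\|M_a\|_F^2$. The summands of $X$ are invariant under independent sign changes, and each has fourth moment at most nine times its squared variance. Hence $EX^4\le27(EX^2)^2$.

By the Paley–Zygmund inequality, $EX^2\ge2$ implies $P(|X|\ge1)\ge c$. The average of $|e^{-isX}-1|^2$ over $s\in[-1,1]$ and the two systems is then bounded below. Thus $\sum_a\|M_a\|_F^2\le2\nu^2$ outside a set of squared mass $C\eta^2$.

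On this set $(\Xi(W_{[a]}))_a$ is within $C\nu/h$ of $(-\rho_a\Xi(I)/h_a)_a$. The latter depends on only $\nu^2$ coordinates, which are bounded by Step 1. So words of length one are confined to a union of $e^{H_0}$ balls of radius $R_0$, where
$$H_0=C\nu^2\log T,\qquad R_0=C\nu/h.\tag{10}$$

*Step 3: doubling the length.* Put $D_j=d^{2^j}$ and $\tau_j=(\log T)^{-N-2-2(J-j)}$. We show that, for $j\le J$, words of length $2^j$ are confined to a union $\mathcal K_j$ of $e^{H_j}$ balls of radius $R_j$, where
$$H_j\le\tau_jD_j\nu^2,\qquad R_{j+1}=\frac{CR_j^2}{\tau_j\,\nu^{3/2}D_j^{1/2}}.\tag{11}$$
The case $j=0$ is (10). Assume the claim for some $j<J$, and put $k=\lceil\tau_jD_j\nu\rceil$.

Take the Fourier transform in $x_1$ and fix all variables except $x_2$. Let $\zeta$ be dual to $x_2$. With $w$ running over words of length $2^j$, form the matrices
$$\mathbf U=(w'\xi)_w,\qquad\mathbf V=(wx_3)_w,$$
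each with $D_j\nu$ columns. Then $\Pi_{12}(\mathcal K_j)$ restricts $\mathbf U'x_2$, and $\Pi_{23}(\mathcal K_j)$ restricts $\mathbf V'\zeta$. The matrix
$$\mathbf U'\mathbf V=(\xi'w\tilde wx_3)_{w,\tilde w}$$
is exactly the array for words of length $2^{j+1}$ and the pair $(1,3)$. It is constant on the fibre.

Multiply $\mathbf U$ and $\mathbf V$ by the top $k$ left and right singular vectors of $\mathbf U'\mathbf V$. This projects both restrictions orthogonally into dimension $k\nu$, where each is covered by $e^{k\nu}$ balls of radius $R_j$. Apply Lemma 1 to the $\nu$ columns of $x_2$ together. It gives $\|\Pi_{12}\Pi_{23}\|\le1/2$ on each fibre where
$$s_k(\mathbf U'\mathbf V)\ge C_*R_j^2/(k\nu).$$
Let $Q$ be the projection onto these fibres. It commutes with $\Pi_{12}$ and $\Pi_{23}$, so
$$\|Qf\|\le\tfrac12\|Qf\|+\|f-\Pi_{12}\Pi_{23}f\| .$$
Hence $\|Qf\|\le C\eta+o(1)$.

On the other fibres, $\mathbf U'\mathbf V$ is within Frobenius distance $\sqrt{D_j\nu}\,C_*R_j^2/(k\nu)$ of a matrix of rank at most $k$. By Step 1 we may assume that this matrix has norm at most $T^C$. Rounding the entries of its two factors covers such matrices, to the same precision, by $\exp(CkD_j\nu\log T)$ balls. Here we use that the radii are at least a fixed negative power of $T$. Since $\tau_{j+1}=\tau_j(\log T)^2$, this proves (11).

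*Step 4: contradiction.* Put $\sigma=s_d(x_2)$. Let $\Pi_*$ be multiplication by the indicator that every column of $x_1$ is within $2\sigma$ of the span of $x_2$. We first check that $\|f-\Pi_*f\|=o(1)$.

For one column $x$, the inverse squared distance to that span is the last diagonal entry of the inverse Gram matrix of $[x_2,x]$. The right singular vectors of $[x_2,x]$ with index above $d$ span a uniformly distributed subspace of dimension $d+1$ in $\mathbb R^{2d+1}$. With probability $1-O(e^{-cd})$, the last coordinate vector has squared projection at least $1/4$ on it. The distance is then at most $2s_{d+1}([x_2,x])\le2\sigma$. A union bound over the columns completes the check.

Now fix all variables except $x_1$. Let $U$ contain the top $d$ left singular vectors of $x_2$, and put $k=\lfloor n_*(\log T)^{-N-1}\rfloor$. For large $T$, the count in (8) exceeds $k+\nu$. So there is a $k$-dimensional subspace, orthogonal to the columns of $x_2$, whose projection $P_0$ satisfies $\Gamma\succeq\frac{Dd}{2n_*}P_0$. Consequently,
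$$\sum_{|w|=N}\|\xi'wx_2\|_F^2\ge\sigma^2\operatorname{tr}(\xi'\Gamma\xi)\ge\sigma^2\frac{Dd}{2n_*}\|P_0\xi\|_F^2 .$$
Also $H_J\le k\nu$, by (10) if $J=0$ and by (11) otherwise.

Thus $\Pi_{12}(\mathcal K_J)$ restricts $P_0\xi$ to $e^{k\nu}$ balls of radius $CR_J\sigma^{-1}\sqrt{n_*/(Dd)}$. The projection $\Pi_*$ restricts $P_0x_1$ to a ball of radius $2\sigma\sqrt\nu$. Lemma 1 gives $\|\Pi_*\Pi_{12}(\mathcal K_J)\|\le1/2$, provided that
$$R_J\le c(\log T)^{-N-1}\sqrt{\nu\,Dd\,n_*}.\tag{12}$$

It remains to verify (12). If $L<2$, then $J=0$ and $n_*=n-1$, and (12) follows from (10) for large $C_1$. If $L\ge2$, then $n_*=Dd$. Solving (11) gives
$$R_J\le\nu^{3/2}\Big(\frac{(\log T)^C}{h\sqrt\nu}\Big)^Nd^{-NJ/4}\le\nu^{3/2}D\,(\log T)^{(C-C_1)N},$$
where the constants $C$ do not depend on $C_1$. Again (12) holds for large $C_1$.

We conclude that $1=\|f\|\le\frac12+C\eta+o(1)$. This is impossible when $\eta_0$ is small. $\square$

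**Tests.** By A.1 and compactness, there is a constant $C_2$ with the following property. If $|\gamma(\beta)-\gamma(\tilde\beta)|\ge C_2h$, the two spillover curves differ by at least $h$ on an interval whose length is bounded below. For large $T$ this interval contains $\ell$ blocks. Denote their involutions by $g_1,\dots,g_\ell$.

By Lemma 3, $\|P-g_iP\|_{L^1}\ge\eta_0^2$ for every finite mixture $P$. Apply the minimax theorem of Sion (1958) to the weak-star compact unit ball of $L^\infty$ and the convex set of these mixtures. It gives a function $\chi$ of block $i$, with $|\chi|\le1$, such that $E_\Sigma(\chi-\chi\circ g_i)\ge\eta_0^2$ for every admissible $\Sigma$. Then $\chi_i=(\chi-\chi\circ g_i)/2$ satisfies
$$|\chi_i|\le1,\qquad\chi_i\circ g_i=-\chi_i,\qquad E_\Sigma\chi_i\ge\eta_0^2/2 .$$
Evaluate these functions at the residuals $F_\beta^{-1}Z$. Declare $\beta$ the winner if $\sum_i\chi_i>\ell\eta_0^2/4$, and $\tilde\beta$ otherwise.

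Under $\beta$ the blocks are independent. Hoeffding's inequality bounds the error probability by $e^{-c\ell}$.

Under $\tilde\beta$ the residuals are $\mathcal T\epsilon$. Their law is invariant under every product of the untruncated reflections (9). By (3), applied to $\mathcal T$ and $\mathcal T^{-1}$, truncation changes such a product by at most $CTe^{-c\ell}$ in norm. By (1), the law is therefore invariant under every product of the $g_i$, up to total variation $T^Ce^{-c\ell}$. A uniformly random product attaches independent signs to the $\chi_i$. Hoeffding's inequality then bounds the error probability by $T^Ce^{-c\ell}$.

**The estimator.** We use a tournament, as in Le Cam (1973) and Birgé (1983). Take a net of $\mathfrak B$ with mesh $T^{-C_3}$ and polynomially many points. Run one test for every unordered pair of net points with $|\gamma(\beta)-\gamma(\tilde\beta)|\ge C_2h$. Let $\hat\beta$ be the first point that wins all its tests, or an arbitrary point if there is none. Put $\hat\gamma=\gamma(\hat\beta)$.

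If the true parameter is a net point $\beta_1$, it wins all its tests except with probability $T^Ce^{-c\ell}$. On that event $|\hat\gamma-\gamma(\beta_1)|<C_2h$, since two undefeated points cannot have been tested against each other.

For general $\beta$, let $\beta_1$ be the nearest net point. By (1) and (3),
$$\operatorname{TV}(P_{\beta,\Sigma},P_{\beta_1,\Sigma})\le C\sqrt{\kappa nT}\,T^{-C_3}.$$
For large $C_3$ this is at most $1/T$, and the mesh is at most $h$. All bounds are uniform in $\beta\in\mathfrak B$ and $\Sigma\in\mathcal S$. $\square$
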